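# Local Optimal Regulation of Step-Two Drift-Free Systems via Riccati Equations and a Nuclear-Norm Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a local Riccati theory is established for the infinite-horizon quadratic regulation of smooth underactuated drift-free systems of step two. This means that, at the target, the input vector fields are independent and span the state space together with their first Lie brackets. The linearization is not stabilizable, so the Al'brekht–Lukes theorem does not apply. It is shown that near the target the optimal value function is $V^*=W+O(W^{3/2})$, where $W$ is a minimal nuclear norm, or equivalently an upper envelope of Riccati solutions, computed by one semidefinite program. On a set of initial states whose share of the small sublevel sets of $W$ tends to one, $V^*$ is smooth and the exact optimal trajectory is unique and converges exponentially. An adaptive actor-critic regulator, which needs exact state measurements but no model and no excitation assumption, attains the cost $V^*+O((V^*)^{3/2})$ on its first run from every state near the target. At step three, computing the leading term of $V^*$ is NP-hard. The theory is applied to an image-based visual servoing (IBVS) model and to the wheeled mobile robot (WMR).

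## I. Introduction

Drift-free systems $\dot x=g(x)u$ describe the kinematics of many robots. In [1], Dani and Bhasin seek a controller that regulates such a system at nearly minimal infinite-horizon cost when $g$ is uncertain. Their actor-critic design, like those of [2], [3], assumes a continuously differentiable value function, approximates it in a smooth basis, and obtains ultimate boundedness under excitation conditions. Both of their examples, IBVS and WMR, have fewer inputs than states. For such systems the form of the function that the critic should learn appears to be unknown, even close to the target.

When the linearization is stabilizable, that form is given by Al'brekht [4] and Lukes [5]. The value function is smooth near the target and its leading term solves a Riccati equation. Current numerical methods still rest on this fact [6], [7]. An underactuated drift-free system with independent input fields has no stabilizable linearization and no smooth static stabilizer [8].

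Work on these systems has therefore mostly used other costs. Minimum-energy steering on a fixed horizon leads to sub-Riemannian geometry [9]. There, a maximum over costates bounds the squared distance from below, but equals it everywhere only on special step-two groups [10]. A discounted homogeneous cost is studied for the nonholonomic integrator in [11], and inverse optimal unicycle controllers are designed in [12]. Predictive control with a quadratic cost and no terminal conditions fails to stabilize the WMR for any horizon [13], which has motivated nonquadratic stage costs [14], [15].

The contribution of this paper is a counterpart of the Al'brekht–Lukes theorem for step-two systems with the ordinary quadratic cost.

- Theorem 1 identifies the leading term of $V^*$ on a full neighborhood of the target, with a sharp error exponent. It also shows that this cost is attained without knowledge of $g$ when the state is measured exactly.
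- Corollary 1 uses the leading term as a terminal cost. For known bounded $g$, this gives nearly optimal predictive control on any sublevel set of $V^*$.
- Theorem 2 describes the exact optimal regulator near the target along almost every direction of approach, in the natural anisotropic scaling.
- Theorem 3 shows that no comparably tractable formula exists at step three unless P = NP.

The convexity behind Theorem 1 is an instance of the absence of a duality gap in infinite-horizon linear-quadratic problems with integral quadratic constraints, due to Yakubovich [16] and Megretski and Treil [17]. Here the constraints are the areas that a trajectory must sweep to remove its unactuated error. A constructive, quantitative form of that principle is proved, so that it survives the nonlinear terms and the estimation errors. The use of stable manifolds in Theorem 2 follows [5], with the single equilibrium of the Hamiltonian system replaced by a continuum.

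## II. System Model and Control Objective

### A. System Dynamics

The system is
$$\dot x=g(x)u=\sum_{j=1}^m u_jg_j(x),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $m<n$ and $g\in C^\infty$. The target is the origin. Smooth parametrized matrices $g(x,\theta)$ as in [1] are included, but no parametrization is used. Let $[g_i,g_j]=(Dg_j)g_i-(Dg_i)g_j$.

**Assumption 1.** The matrix $g(0)$ has rank $m$, and the vectors $g_i(0)$ and $[g_i,g_j](0)$ span $\mathbb R^n$.

### B. Controller Objective

The running cost is $x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Replacing $x$ by $Q^{1/2}x$ and $u$ by $R^{1/2}u$ preserves Assumption 1 and gives
$$J(x_0,u)=\int_0^\infty\big(|x|^2+|u|^2\big)\,dt,\qquad V^*(x_0)=\inf_uJ(x_0,u).\tag{2}$$
The infimum is over all $u\in L^2$ whose trajectory exists for all time. The objective is to determine $V^*$ near the origin and to approach it without knowing $g$.

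The Euclidean and operator norms are written $|\cdot|$, the $L^p$ norm in time is $\|\cdot\|_p$, and the nuclear norm (the sum of the singular values) is $\|\cdot\|_*$. Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "small" depend only on $g$.

### C. Coordinates at the Target

Let $B=g(0)$, with columns $b_i$, and put
$$G_j=Dg_j(0),\quad S=(B^\top B)^{1/2},\quad L=S^{-2}B^\top,\quad \Pi=I-BL.$$
Thus $\Pi$ is the orthogonal projector onto $\mathcal V=\ker B^\top$. For $M\in\mathbb R^{m\times m}$ define
$$\mathcal D(M)=\Pi\sum_{i,j}M_{ij}G_jb_i.$$
If $Z$ is skew, then $\mathcal D(Z)=\Pi\sum_{i<j}Z_{ij}[g_i,g_j](0)$. By Assumption 1, $\mathcal D$ maps the skew matrices onto $\mathcal V$.

A state $x$ is identified with its actuated and unactuated parts
$$y=Lx\in\mathbb R^m,\qquad z=\Pi x-\tfrac12\mathcal D(yy^\top)\in\mathcal V.\tag{3}$$
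This is a polynomial change of coordinates with constant Jacobian determinant. Define the dilations $\delta_\epsilon(y,z)=(\epsilon y,\epsilon^2z)$ and the size $\rho(x)=(|y|^2+|z|)^{1/2}$. Near the origin,
$$|x|^2=|Sy|^2+|\Pi x|^2,\qquad |\Pi x|\le C\rho^2,\qquad c\rho^2\le|x|\le C\rho.$$

**Lemma 1.** Let $\tilde z=z-\Pi\sum_jy_jG_j\Pi x$, so that $\tilde z-z=O(|y||\Pi x|)$. Along any trajectory in the unit ball,
$$\begin{gathered}\dot y=u+O(|x||u|),\qquad \Pi\dot x=O(|x||u|),\\ \dot{\tilde z}=\tfrac12\mathcal D(yu^\top-uy^\top)+O(|x|^2|u|).\end{gathered}\tag{4}$$
If a trajectory from $x_0$ accumulates the cost $J$ on $[0,\tau)$ and $|x_0|^2+J$ is small, then $|x|^2\le|x_0|^2+CJ$ on that interval. If also $\tau=\infty$, then $x(t)\to0$.

*Proof.* The first two relations follow from $LB=I$ and $\Pi B=0$. Since $x=By+\Pi x$,
$$\Pi\dot x=\mathcal D(yu^\top)+\Pi\sum_ju_jG_j\Pi x+O(|x|^2|u|).$$
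Subtracting the derivatives of the two quadratic terms in $\tilde z$ gives the third relation. In the unit ball, $\big|\frac d{dt}|x|^2\big|\le C(|x|^2+|u|^2)$. This gives the bound, which keeps the trajectory in the ball. It also shows that $|x|^2$ has a limit when $\tau=\infty$, and the limit is zero because $|x|^2$ is integrable. ∎

## III. Optimal Control Design using Actor-Critic Structure

### A. Critic

The critic is
$$W(x)=\min\big\{\|B(yy^\top+Z)\|_*:\ Z^\top=-Z,\ \ \mathcal D(Z)=2z\big\}.\tag{5}$$
Minimizing a nuclear norm under linear constraints is a semidefinite program [18], here of size polynomial in $n$. The matrix $B$ in (5) can be replaced by $S$. As a function of the pair $(yy^\top,z)$, the minimum is a quotient norm. Hence
$$c\rho^2\le W\le C\rho^2,\qquad W\circ\delta_\epsilon=\epsilon^2W.$$

### B. Bellman Inequality and Riccati Equations

For $\lambda\in\mathcal V$, let $\Omega_\lambda$ be the skew matrix with $(\Omega_\lambda)_{ji}=\frac12\lambda^\top[g_i,g_j](0)$. Then $\operatorname{tr}(\Omega_\lambda Z)=\lambda^\top\mathcal D(Z)$ for skew $Z$, and $\lambda\mapsto\Omega_\lambda$ is injective. For symmetric $P$, (4) gives
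$$\frac d{dt}\big(y^\top Py+2\lambda^\top\tilde z\big)=2u^\top(P+\Omega_\lambda)y+O(|x|^2|u|).\tag{6}$$
The sum of (6) and the running cost is nonnegative to second order exactly when
$$(P+\Omega_\lambda)^\top(P+\Omega_\lambda)\preceq S^2.\tag{7}$$
The pairs $(P,\lambda)$ satisfying (7) form a compact convex set. Let $\Lambda\subset\mathcal V$ be its projection, with interior $\Lambda^\circ$.

The following standard fact is used [19, Thm. 9.1.1]. If $N=N^\top$ and $P^2-A^\top P-PA\preceq N$ has a symmetric solution, then it has a largest symmetric solution, and that solution gives equality. Inequality (7) has this form with $A=-\Omega_\lambda$. For $\lambda\in\Lambda$, let $P_\lambda$ be its largest solution and put
$$K_\lambda=P_\lambda+\Omega_\lambda,\qquad\text{so that}\qquad K_\lambda^\top K_\lambda=S^2.\tag{8}$$

**Lemma 2.** The matrix $-K_\lambda$ is Hurwitz if and only if $\lambda\in\Lambda^\circ$, and $P_\lambda$ is analytic on $\Lambda^\circ$. Moreover,
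$$W(x)=\max_{\lambda\in\Lambda}\big(y^\top P_\lambda y+2\lambda^\top z\big).\tag{9}$$

*Proof.* If $\lambda\in\Lambda^\circ$, scaling down a solution for $(1+\epsilon)\lambda$ gives a strict solution $P'$ of (7). Then $\Delta=P_\lambda-P'\succeq0$ satisfies $K_\lambda^\top\Delta+\Delta K_\lambda\succ\Delta^2$. Testing this on eigenvectors shows that $-K_\lambda$ is Hurwitz.

Conversely, if $-K_\lambda$ is Hurwitz, the map $\Delta\mapsto K_\lambda^\top\Delta+\Delta K_\lambda$ is invertible. The implicit function theorem continues $P_\lambda$ analytically to stabilizing solutions of (8) for nearby $\lambda$. Thus $\lambda\in\Lambda^\circ$, and analyticity follows from uniqueness of the stabilizing solution.

Duality of the nuclear and operator norms gives
$$\|SM\|_*=\max\{\operatorname{tr}(KM):K^\top K\preceq S^2\}.\tag{10}$$
The set of such $K$ is compact and convex, so the minimum in (5) and the maximum in (10) can be exchanged. Split $K=P+\Omega$ into its symmetric and skew parts. The objective becomes $y^\top Py+\operatorname{tr}(\Omega Z)$. Its infimum over the admissible $Z$ is finite only if $\Omega=\Omega_\lambda$ for some $\lambda$, and then equals $y^\top Py+2\lambda^\top z$. Maximizing over $P$ gives (9). ∎

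### C. Actor

Let $M=yy^\top+Z$ with $Z$ skew. Take a polar decomposition $SM=AU^\top$, with $A\succeq0$ and $U$ orthogonal, and set $K=US$ and $X=\frac12S^{-1}AS^{-1}$. Then
$$M=2XK^\top,\quad KX+XK^\top=yy^\top,\quad K^\top K=S^2,\quad 2\operatorname{tr}(SXS)=\|SM\|_*.\tag{11}$$
The gain $K$ need not be stabilizing. To handle this, let $v_1,\dots,v_m$ be the columns of $X^{1/2}$, and put
$$\alpha(s)=(1-s^3)^{3/2},\qquad\beta(s)=3s(1-s^3),$$
so that $(\alpha^2)'=-\beta^2$. For $T\ge1$, the reference $\bar y$ is the concatenation of the $m+1$ arcs
$$\alpha(t/T)\,e^{-Kt}y,\qquad T^{-1/2}\beta(t/T)\,e^{-Kt}v_i\quad(i=1,\dots,m),\tag{12}$$
each run for $0\le t\le T$. It is a Lipschitz curve from $y$ to $0$ of duration $\tau=(m+1)T$.

**Lemma 3.** With constants depending only on $m$, $|S|$ and $|S^{-1}|$,
$$\int_0^\tau\big(|S\bar y|^2+|\dot{\bar y}|^2\big)dt=\|SM\|_*+O(|M|/T),\qquad -2\int_0^\tau\bar y\,\dot{\bar y}^\top dt=M+O(|M|/T).$$

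*Proof.* Let $\eta(t)=e^{-Kt}y$ and $X(t)=e^{-Kt}Xe^{-K^\top t}$. By (11), $\dot X(t)=-\eta\eta^\top$. Hence
$$0\preceq X(t)\preceq X,\qquad\int_0^\infty|\eta|^2dt\le\operatorname{tr}X.\tag{13}$$
Summing over the arcs gives
$$\int_0^\tau\bar y\bar y^\top dt=-\int_0^T\frac d{dt}\big[\alpha^2(t/T)X(t)\big]dt=X.$$
Also $\dot{\bar y}=-K\bar y+d$, where $d$ collects the derivatives of $\alpha$ and $\beta$. By (13), $\|d\|_2^2\le C\operatorname{tr}X/T^2$. Both claims now follow from (11) and the Cauchy–Schwarz inequality. ∎

### D. Model Estimation and the Adaptive Regulator

As in concurrent learning [20], the model is estimated from a finite stack of recorded data. Here the controller generates the stack itself. It works in cycles, and applies $u=0$ forever if a cycle starts at the origin. A cycle from $x_0\ne0$ has four steps.

1. *Probe.* Let $r=|x_0|$. For each ordered pair $(i,j)$, apply the inputs $re_i,\ re_j,\ -re_j,\ -re_i$, each for time $r$. Since there is no drift, the state returns to $x_0$. Record the states $x^i$ and $x^{ij}$ reached after the first and second inputs.

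2. *Estimate.* Put
$$f_j=\frac{x^j-x_0}{r^2},\qquad d_{ij}=\frac{x^{ij}-x^i-x^j+x_0}{r^4},\qquad\hat b_j=f_j-\sum_iy'_id_{ij},$$
where $y'$ is the least-squares solution of $\sum_jy'_jf_j=x_0$. Hats denote the objects of Section II-C computed with $\hat b_j,d_{ij}$ in place of $b_j,G_jb_i$.

3. *Critic.* Solve (5) with the estimated data, obtaining $\hat M=\hat y_0\hat y_0^\top+\hat Z$.

4. *Actor.* Build (12) from $\hat S,\hat y_0,\hat M$, and apply for time $\tau$ the feedback
$$u=\dot{\bar y}-(\hat Lx-\bar y).\tag{14}$$

In the first cycle $T$ is set to $(|\hat y_0|^2+|\hat z_0|)^{-1/2}$, and it is never changed.

Let $\rho=\rho(x_0)$ be small. Taylor's formula for the flows gives $f_j=b_j+G_jx_0+O(r^2)$ and $d_{ij}=G_jb_i+O(r)$, and hence $y'=y_0+O(r^2)$. Since $x_0-By_0=O(\rho^2)$ and $r\le C\rho$,
$$\hat B=B+O(\rho^2),\quad\hat{\mathcal D}=\mathcal D+O(\rho),\quad\hat y_0=y_0+O(\rho^3),\quad\hat z_0=z_0+O(\rho^3).\tag{15}$$
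The probes last $4m^2r$, stay within $O(\rho)$ of the origin, and cost $O(\rho^3)$.

## IV. Stability and Optimality Analysis

### A. The Value Function and the Cost of Learning

**Lemma 4.** Let $\rho=\rho(x_0)$ be small, let $1\le T\le2/\rho$, and let the estimates satisfy (15). Then steps 3 and 4 are well defined. During step 4, $|x|\le C\rho$, and
$$\int_0^\tau(|x|^2+|u|^2)\,dt\le W(x_0)+C\rho^2/T,\qquad\rho(x(\tau))^2\le C\rho^2/T.\tag{16}$$

*Proof.* On skew matrices, $\hat{\mathcal D}$ takes values in the $(n-m)$-dimensional space $\ker\hat B^\top$ and is close to a fixed map of rank $n-m$. It therefore maps onto that space with a uniformly bounded right inverse. By (15), a true minimizer $Z$ can be changed by $O(\rho^3)$ to satisfy the estimated constraint. Thus
$$\|\hat S\hat M\|_*\le W(x_0)+C\rho^3.$$
In particular $|\hat M|\le C\rho^2$, and the errors in Lemma 3 are at most $C_0\rho^2/T$ for a fixed $C_0$.

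Let $[0,\tau']\subset[0,\tau]$ be the longest interval on which the accumulated cost is at most $W(x_0)+(C_0+1)\rho^2$. On it, Lemma 1 gives $\|x\|_\infty+\|x\|_2+\|u\|_2\le C\rho$. The tracking error $e=\hat Lx-\bar y$ satisfies $e(0)=0$ and
$$\dot e=-e+(\hat Lg(x)-I)u=-e+O(\rho|u|).$$
Hence $\|e\|_2+\|e\|_\infty\le C\rho^2$, and so
$$\|y-\bar y\|_2+\|y-\bar y\|_\infty+\|u-\dot{\bar y}\|_2\le C\rho^2.\tag{17}$$
By (4), $|\Pi x|\le C\rho^2$, so $\|\Pi x\|_2^2\le C\rho^4T\le C\rho^3$. Lemma 3 and (17) now bound the cost on $[0,\tau']$ by
$$W(x_0)+C_0\rho^2/T+C\rho^3.$$
For small $\rho$ this is strictly below the threshold defining $\tau'$. Thus $\tau'=\tau$, and the first bound in (16) follows from $\rho\le2/T$.

At the final time $y(\tau)=O(\rho^2)$ by (17). Integrating (4) and using (17), Lemma 3 and (15) gives
$$z(\tau)=z_0-\tfrac12\mathcal D(\hat Z)+O(\rho^2/T)=z_0-\hat z_0+O(\rho^2/T)=O(\rho^2/T).$$
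This proves the second bound. ∎

**Theorem 1.** Under Assumption 1, the following hold for every $x_0$ in a neighborhood of the origin that depends on $g$.

(a) The optimal value satisfies
$$|V^*(x_0)-W(x_0)|\le C\,W(x_0)^{3/2}.$$

(b) With exact state measurements, the regulator of Section III-D, which does not depend on $g$, is well defined and achieves
$$J\le V^*(x_0)+C\,V^*(x_0)^{3/2},\qquad |x(t)|\le C\rho_0e^{-c\rho_0t},$$
where $\rho_0=\rho(x_0)$.

*Proof.* Assume $x_0\neq0$. Consider any control with $J\le2W(x_0)$. By Lemma 1, $x\to0$ and $\int|x|^2|u|\,dt\le C\rho_0^3$. Let $\lambda$ maximize (9) at $x_0$. By (8),
$$|x|^2+|u|^2=|u+K_\lambda y|^2+|\Pi x|^2-2u^\top K_\lambda y.$$
Integrating and using (6) yields
$$J=W(x_0)+\|u+K_\lambda y\|_2^2+\|\Pi x\|_2^2+O(\rho_0^3).\tag{18}$$
Hence $V^*(x_0)\ge W(x_0)-C\rho_0^3$.

Now run the regulator, and let $\rho_k$ be the size of the state after $k$ cycles. By (15), $1/(2\rho_0)\le T\le2/\rho_0$. Lemma 4 applies inductively and gives
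$$\rho_{k+1}^2\le C\rho_0\rho_k^2\le\rho_k^2/4.$$
Including the probes, the first cycle costs at most $W(x_0)+C\rho_0^3$. The later cycles together cost at most $C\sum_{k\ge1}\rho_k^2\le C\rho_0^3$. Therefore
$$W(x_0)-C\rho_0^3\le V^*(x_0)\le J\le W(x_0)+C\rho_0^3,$$
which proves both cost estimates. Each cycle lasts between $T$ and $C/\rho_0$, and $|x|\le C2^{-k}\rho_0$ after $k$ cycles. This gives the decay estimate. ∎

**Remark 1.** The exponent $3/2$ in (a) is sharp. Append the decoupled equation $\dot s=(1+s)v$ to any system satisfying Assumption 1. At the state $(0,s)$ with $s>0$, one has $W=s^2$ and $V^*=2(s-\log(1+s))=s^2-\frac23s^3+\cdots$.

**Remark 2.** On $\mathcal V$, part (a) gives $V^*(x)\ge c|x|$. Thus $V^*$ is not differentiable at the target, and the smoothness hypothesis of [1] cannot hold for these systems. Any nonnegative critic that vanishes and is differentiable at the target has relative error tending to one along $\mathcal V$. By (9), quadratic basis functions do suffice to leading order if linear terms are added and a maximum is taken over the weights.

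**Remark 3.** Some slowness is unavoidable. Let $x_0\to0$ in $\mathcal V$, and take controls with cost $(1+o(1))V^*(x_0)$. By (18), $\|u+K_\lambda y\|_2=o(\rho_0)$. Since $y(0)=0$, (4) gives $y=o(\rho_0)$ and $z=z_0+o(\rho_0^2)$ on every fixed time interval. The time needed to halve $\rho$ therefore tends to infinity.

The critic can also be used far from the target, through the usual terminal-cost argument [21].

**Corollary 1.** Let Assumption 1 hold, and let $g$ be bounded and known. Given $\epsilon\in(0,1)$ and $\bar V<\infty$, there are $\tau,w>0$ and an integer $N$ with the following property. Predictive control with the quadratic running cost, sampling period $\tau$, horizon $N\tau$, terminal cost $(1+\epsilon)W$ and terminal set $\{W\le w\}$ drives every $x_0$ with $V^*(x_0)\le\bar V$ to the origin, at a cost of at most $(1+2\epsilon)V^*(x_0)$.

*Proof.* Let $F_k$ be the optimal value for the horizon $k\tau$, with $F_0=\infty$ off the terminal set. Finite values are attained, by weak compactness in $L^2$ and boundedness of $g$. Fix $T$ large, put $\tau=(m+1)T$, and then take $w$ small. Lemma 4 with exact data gives $F_1\le F_0$, and Theorem 1 gives $F_0\le(1+2\epsilon)V^*$ on the terminal set. By dynamic programming $F_N\le F_{N-1}$, so the closed-loop cost telescopes to at most $F_N(x_0)$.

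Take a control whose cost $J$ is within a small $\delta$ of $V^*(x_0)$. Its trajectory meets the ball $|x|\le r$ by the time $(\bar V+1)/r^2$, and its remaining cost is then at most $Cr+\delta$. For small fixed $r$, Lemma 1 keeps it in the terminal set afterwards. If $N\tau$ exceeds that time, then $F_N(x_0)\le(1+2\epsilon)J$. Let $\delta\to0$. Finally, finite cost and bounded $g$ imply $x\to0$ as in Lemma 1. ∎

### B. The Exact Optimal Regulator

For $\lambda\in\Lambda$, let $\mathcal S_\lambda$ be the stable subspace of $-K_\lambda$. For $y\in\mathcal S_\lambda$ put
$$X_s=\int_0^\infty e^{-K_\lambda t}yy^\top e^{-K_\lambda^\top t}dt,\qquad\zeta(y,\lambda)=\tfrac12\mathcal D\big(X_sK_\lambda^\top-K_\lambda X_s\big).$$
To leading order, $\zeta$ is the unactuated error removed by the feedback $u=-K_\lambda y$. Define the set of *regular states*
$$\mathcal R=\{(y,\zeta(y,\lambda)):\ y\in\mathbb R^m,\ \lambda\in\Lambda^\circ,\ \det\partial_\lambda\zeta(y,\lambda)\ne0\}.$$

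**Lemma 5.** The set $\mathcal R$ is open and invariant under dilations, and its complement has measure zero. At each $x\in\mathcal R$, the maximizer $\lambda(x)$ of (9) is unique and is the parameter in the definition of $\mathcal R$.

*Proof.* Openness follows from the inverse function theorem. Invariance holds because $\zeta$ is quadratic in $y$. By (8), $K_\lambda=US$ with $U$ orthogonal. The trace of a matrix equals its nuclear norm exactly when the matrix is symmetric positive semidefinite. Applied to $SMU$, this gives
$$\operatorname{tr}(K_\lambda M)=\|SM\|_*\iff M=2XK_\lambda^\top\text{ for some }X\succeq0.\tag{19}$$
If $z=\zeta(y,\lambda)$, then $M=2X_sK_\lambda^\top$ is admissible in (5), and (19) shows that $\lambda$ is a maximizer.

Conversely, let $\lambda$ be a maximizer at $(y,z)$, and let $M=yy^\top+Z$ be a minimizer. By (19), $M=2XK_\lambda^\top$ with $X\succeq0$, and so $K_\lambda X+XK_\lambda^\top=yy^\top$. The argument for (13) shows that $y\in\mathcal S_\lambda$ and $X=X_s+X_\infty$, where $X_\infty=\lim X(t)\succeq0$. The matrix $M_\infty=2X_\infty K_\lambda^\top$ is skew, and
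$$z=\zeta(y,\lambda)+\nu,\qquad\nu=\tfrac12\mathcal D(M_\infty).\tag{20}$$
For every $\lambda'\in\Lambda$,
$$2\lambda'^\top\nu=\operatorname{tr}(K_{\lambda'}M_\infty)\le\|SM_\infty\|_*,$$
with equality at $\lambda'=\lambda$ by (19). So $\nu$ lies in the normal cone of $\Lambda$ at $\lambda$.

If $\lambda\in\Lambda^\circ$, then $\nu=0$. The state is then either regular or a critical value of $(y,\lambda)\mapsto(y,\zeta(y,\lambda))$. The critical values have measure zero by Sard's theorem.

For $\lambda\in\partial\Lambda$, count dimensions. All sets and maps involved are semialgebraic. Indeed, $y\in\mathcal S_\lambda$ means that some Hurwitz polynomial of degree $m$ in $-K_\lambda$ annihilates $y$, and $X_s$ is the unique symmetric solution of the Lyapunov equation with range in $\mathcal S_\lambda$. The pairs $(\lambda,\nu)$ with $\nu$ normal at $\lambda$ inject into $\mathcal V$ through $\lambda+\nu$, so they form a set of dimension at most $n-m$. By Lemma 2, $\dim\mathcal S_\lambda\le m-1$. The states (20) with $\lambda\in\partial\Lambda$ therefore form a set of dimension at most $n-1$.

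Finally, the set of maximizers is convex. At a regular state, its defining parameter is an isolated solution of $z=\zeta(y,\lambda)$ in $\Lambda^\circ$. It is thus an isolated maximizer, and hence the only one. ∎

**Theorem 2.** Let Assumption 1 hold and let $\mathcal C\subset\mathcal R$ be compact. There are $\epsilon_0,\gamma>0$ such that the following hold, with constants depending also on $\mathcal C$.

(a) For $0<\epsilon\le\epsilon_0$, each $x_0\in\delta_\epsilon\mathcal C$ has exactly one optimal control. Its trajectory and initial value satisfy
$$|x(t)|\le C\epsilon e^{-\gamma t},\qquad u^*(x_0)=-K_{\lambda(x_0)}y_0+O(\epsilon^2).$$

(b) The function $(\epsilon,x)\mapsto\epsilon^{-2}V^*(\delta_\epsilon x)$ extends smoothly to a neighborhood of $[0,\epsilon_0]\times\mathcal C$, with value $W(x)$ at $\epsilon=0$. If $g$ is analytic, so is the extension. In that case $V^*=W+V_3+V_4+\cdots$ converges on the sets in (a), with $V_k\circ\delta_\epsilon=\epsilon^kV_k$.

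*Proof.* By compactness it suffices to work near one regular state. All parameters $\lambda$ below lie in a small neighborhood of its maximizer.

*Step 1: a family of extremals.* Consider the Hamiltonian system
$$\dot x=g(x)u,\qquad\dot p=-x-\sum_ju_jDg_j(x)^\top p,\qquad u=-g(x)^\top p.\tag{21}$$
Every point $(0,\lambda)$ is an equilibrium. Let $E$ be the matrix with rows $\lambda^\top G_j$, so that $EB-B^\top E^\top=2\Omega_\lambda$. With $\pi=p-\lambda$, the linearization is
$$\dot x=Bu,\qquad\dot\pi=-x-E^\top u,\qquad u=-B^\top\pi-Ex.$$
It gives $\dot y=u$ and $\dot u=S^2y-2\Omega_\lambda u$. By (8),
$$\frac d{dt}(u+K_\lambda y)=K_\lambda^\top(u+K_\lambda y).$$
In the variables $(\Pi x,\ u+K_\lambda y,\ y,\ \Pi\pi)$, the linearization is block triangular with diagonal blocks $0,\ K_\lambda^\top,\ -K_\lambda,\ 0$. Its stable subspace is thus a graph over $y$, on which $\Pi x=0$ and $u=-K_\lambda y$.

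Choose $\gamma>0$ below the real parts of the eigenvalues of $K_\lambda$. Apply the stable manifold construction, that is, the implicit function theorem in the space of curves with norm $\sup_te^{\gamma t}|(x,\pi)(t)|$. For each small $y_0$ it gives a solution $(\bar x,p)$ of (21), with control $\bar u$, such that $L\bar x(0)=y_0$ and
$$|\bar x(t)|+|p(t)-\lambda|+|\bar u(t)|\le C|y_0|e^{-\gamma t}.\tag{22}$$
This solution depends smoothly on $(y_0,\lambda)$ in that norm, and analytically if $g$ is analytic. It differs from the linearized solution by $O(|y_0|^2e^{-\gamma t})$.

Let $\mathcal J(y_0,\lambda)$ be its cost and $\mathcal Z(y_0,\lambda)$ its initial $z$-coordinate. Both are smooth, and $\mathcal J=O(|y_0|^2)$. Integrating (4) gives
$$\mathcal Z(y_0,\lambda)=\zeta(y_0,\lambda)+O(|y_0|^3).\tag{23}$$

*Step 2: these extremals are optimal among all controls.* Take a strict solution $P'$ of (7), so that $|(P'+\Omega_\lambda)S^{-1}|\le\kappa<1$. Write the quadratic polynomial $y^\top P'y+2\lambda^\top\tilde z$ as $2\lambda^\top x+x^\top Hx$, with $H$ symmetric. Comparing the bilinear terms in (6) gives
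$$E+B^\top H=(P'+\Omega_\lambda)L.$$
Since $|SL|\le1$, this matrix has norm at most $\kappa$.

Let $(x,u)$ start at $\bar x(0)$ and have cost $J\le\mathcal J$. By Lemma 1, $|x|\le C|y_0|$ and $x\to0$. Put $\xi=x-\bar x$ and $v=u-\bar u$. By (21),
$$\begin{aligned}&|x|^2+|u|^2-|\bar x|^2-|\bar u|^2+\tfrac d{dt}(2p^\top\xi)\\&\quad=|\xi|^2+|v|^2+2p^\top\big(g(x)-g(\bar x)\big)v+O(|\bar u||\xi|^2).\end{aligned}$$
By (22), the third term on the right is $2v^\top E\xi+O(|y_0||\xi||v|)$. Also $\dot\xi=Bv+O(|y_0|(|\xi|+|v|))$. After $\frac d{dt}(\xi^\top H\xi)$ is added to both sides, the right side becomes
$$|\xi|^2+|v|^2+2v^\top(E+B^\top H)\xi+O\big(|y_0|(|\xi|^2+|v|^2)\big).$$
The boundary terms vanish on integration, so
$$J-\mathcal J\ge(1-\kappa-C|y_0|)\big(\|\xi\|_2^2+\|v\|_2^2\big).$$
For small $y_0$ this forces $u=\bar u$. Thus $\bar u$ is the unique optimal control.

*Step 3: the extremals cover the required states.* By (23), $\epsilon^{-2}\mathcal Z(\epsilon y,\lambda)$ extends smoothly across $\epsilon=0$, with value $\zeta(y,\lambda)$. At a regular state, the implicit function theorem solves
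$$\epsilon^{-2}\mathcal Z(\epsilon y,\lambda)=z$$
for a smooth function $\lambda_\epsilon(y,z)=\lambda(y,z)+O(\epsilon)$. The corresponding extremal starts at $\delta_\epsilon(y,z)$, and Steps 1 and 2 give (a). Furthermore,
$$\epsilon^{-2}V^*(\delta_\epsilon(y,z))=\epsilon^{-2}\mathcal J\big(\epsilon y,\lambda_\epsilon(y,z)\big).$$
The right side is smooth across $\epsilon=0$, and analytic if $g$ is. Its value there is $W$ by Theorem 1. Expanding in $\epsilon$ gives the series. ∎

**Remark 4.** By Lemma 5, $\mathcal C$ can fill all but an arbitrarily small part of $\{W\le1\}$. The states at which $V^*$ is smooth, and the optimal trajectory is unique and exponentially convergent, therefore fill a fraction of $\{W\le\epsilon^2\}$ that tends to one. The leading gain depends on the direction of approach, which is the main difference from [4], [5].

### C. Complexity at Step Three

Under Assumption 1, the leading term of $V^*$ is the value of a convex program. One more bracket removes this tractability. The reduction below adapts the known reduction of the clique problem to tensor norms [22].

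**Theorem 3.** Consider systems (1) in which $g$ is a quadratic polynomial with rational coefficients, $g(0)$ has rank $m$, and brackets of length at most three span $\mathbb R^n$ at the origin. It is NP-hard to approximate
$$\Gamma=\lim_{\epsilon\downarrow0}\epsilon^{-2}V^*(-\epsilon^3e_n)$$
within $n^{-3}$, even on a family for which the limit exists and lies between two positive absolute constants.

*Proof.* Take a graph with $N$ vertices, nonempty edge set $\mathcal E$ and clique number $\omega$. The Motzkin–Straus theorem [23] states that
$$\sigma^2:=\max_{|q|=1}\sum_{ij\in\mathcal E}q_i^2q_j^2=\tfrac12(1-1/\omega).$$
With $\mu=N^{-3}$, consider
$$\dot q=u\in\mathbb R^N,\qquad\dot w=\mu v\in\mathbb R^{\mathcal E},\qquad\dot s=\sum_{ij\in\mathcal E}q_iq_jv_{ij}.$$
This system has the stated properties. After rescaling, $\epsilon^{-2}V^*(0,0,-\epsilon^3)$ is the infimum of
$$\int_0^\infty\big(|q|^2+|u|^2+|v|^2+|w|^2+\epsilon^4s^2\big)dt$$
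over trajectories from $(0,0,-1)$. This is monotone in $\epsilon$, so the limit exists.

Finite cost requires $\int\dot s\,dt=1$, and hence $1\le\sigma\|q\|_4^2\|v\|_2$. The sharp Sobolev inequality on the line [24] is
$$\|f\|_4^4\le\tfrac3{16}\big(\|f\|_2^2+\|f'\|_2^2\big)^2,$$
with equality for $f=\operatorname{sech}$. Apply it to $|q|$, extended by zero, and put $h=\|q\|_2^2+\|u\|_2^2$. The cost is at least
$$h+\frac{16}{3\sigma^2h^2}\ \ge\ (36/\sigma^2)^{1/3}.\tag{24}$$

For the converse, let $q_*$ attain $\sigma$ and put $\ell=1/\mu$. On $[0,2\ell]$, take $q$ proportional to $(\operatorname{sech}(t-\ell)-\operatorname{sech}\ell)\,q_*$, scaled so that $h$ minimizes (24). Take $v_{ij}$ to be a common multiple of $q_iq_j$, chosen so that $s(2\ell)=0$. The terms in $q,u,v$ then exceed the right side of (24) by $O(\mu)$. Since $|w|=O(\mu)$, the term in $w$ contributes $O(\mu)$. After time $2\ell$, the inputs $u=0$, $v=-w$ keep $s=0$ and cost $|w(2\ell)|^2/\mu=O(\mu)$.

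All these constants are absolute, because $\frac14\le\sigma^2<\frac12$. Thus
$$\Gamma=\Big(\frac{72\,\omega}{\omega-1}\Big)^{1/3}+O(N^{-3}).$$
For distinct $\omega\le N$, the leading terms differ by at least $cN^{-2}$. As $n\ge N$, an approximation within $n^{-3}$ determines $\omega$ for all large $N$. ∎

## V. Examples

The two models of [1] are treated analytically.

### A. Optimal IBVS Regulation

In the IBVS model of [1], the inverse depth $\theta\ne0$ is held constant. Each of four image points $(p_1,p_2)$ is moved by the same six planar vector fields, so $n=8$ and $m=6$. With $F=p_1\partial_1+p_2\partial_2$, these fields span the same space as
$$\partial_1,\quad\partial_2,\quad F,\quad p_1\partial_2-p_2\partial_1,\quad p_1F,\quad p_2F.$$
Since $[\partial_i,p_jF]=\delta_{ij}F+p_j\partial_i$, the fields and their first brackets span the eight-dimensional algebra of projective vector fields. A projective field that vanishes at four points, no three collinear, is zero. Assumption 1 therefore holds at every such target image.

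Theorems 1 and 2 apply. The critic (9) is a concave maximization over a planar convex set, and the adaptive regulator needs no information about $\theta$.

### B. Wheeled Mobile Robot Regulation

Let $(x_1,x_2)$ be the position and $x_3$ the deviation from the target heading $\pi/2$. With unknown $a,b>0$,
$$\dot x_1=-a\,u_1\sin x_3,\qquad\dot x_2=a\,u_1\cos x_3,\qquad\dot x_3=b\,u_2.$$
Take $Q=I$ and $R=I$. The choice $Q=2I$ of [1] multiplies the value and the optimal input by $\sqrt2$. Here
$$S=\operatorname{diag}(a,b),\quad y=(x_2/a,\ x_3/b),\quad z=(x_1+\tfrac12x_2x_3)e_1,\quad[g_1,g_2](0)=ab\,e_1.$$
The constraint in (5) fixes $Z_{12}=(2x_1+x_2x_3)/(ab)$. The matrix $A=S(yy^\top+Z)$ has nonnegative determinant, so $\|A\|_*^2=(A_{11}+A_{22})^2+(A_{12}-A_{21})^2$. Theorem 1 gives, near the target,
$$V^*=|\chi|+O(|\chi|^{3/2}),\qquad\chi=\frac{x_2^2}a+\frac{x_3^2}b+2\mathrm i\Big[\Big(\frac1a+\frac1b\Big)x_1+\frac{x_2x_3}b\Big].$$
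For $a=b=1$, the leading term is $(|y|^4+16|z|^2)^{1/2}$, the square of the Korányi gauge.

The gains (8) are $K_\lambda=U_\vartheta S$, where $U_\vartheta$ is the rotation by $\vartheta\in[-\pi/2,\pi/2]$ and $\lambda=(1/a+1/b)\sin\vartheta\,e_1$. The maximizer is $\vartheta=\arg\chi$. For fixed $y\ne0$, this makes $z$ a nonconstant affine function of $\tan\vartheta$, so $\mathcal R=\{y\ne0\}$. On the sets of Theorem 2, the optimal feedback is
$$u_1^*+\mathrm iu_2^*=-\frac{\chi}{|\chi|}\,(x_2+\mathrm ix_3)+O(|\chi|).$$
To leading order, this is the linear-quadratic feedback for the two actuated errors, rotated by the argument of $\chi$.

## VI. Conclusion

In this paper, the quadratic regulator of a step-two drift-free system is described near its target by a convex family of Riccati equations. Their envelope is a minimal nuclear norm and gives the value function with relative error $O(\sqrt{V^*})$. The same accuracy is attained on the first run by a regulator that has no model. Along almost every direction of approach, the family also generates the exact optimal trajectories. At step three, the leading term is NP-hard to compute. The neighborhood in Theorem 1 depends on the system, the learning guarantee assumes exact measurements, and no smoothness is claimed along the exceptional directions.

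## References

[1] A. P. Dani and S. Bhasin, "Adaptive actor-critic based optimal regulation for drift-free uncertain nonlinear systems," arXiv:2406.09097, 2024.

[2] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[3] S. Bhasin et al., "A novel actor-critic-identifier architecture for approximate optimal control of uncertain nonlinear systems," *Automatica*, vol. 49, 2013.

[4] E. G. Al'brekht, "On the optimal stabilization of nonlinear systems," *J. Appl. Math. Mech.*, vol. 25, 1961.

[5] D. L. Lukes, "Optimal regulation of nonlinear dynamical systems," *SIAM J. Control*, vol. 7, 1969.

[6] N. A. Corbin and B. Kramer, "Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator," arXiv:2610.15942, 2026.

[7] B. Hamzi and U. Vaidya, "Kernel-based LMI approaches to solving the Hamilton-Jacobi-Bellman equation and nonlinear optimal control," arXiv:2603.01084, 2026.

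[8] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[9] R. W. Brockett, "Control theory and singular Riemannian geometry," in *New Directions in Applied Mathematics*, Springer, 1982.

[10] H.-Q. Li, "The Carnot-Carathéodory distance on 2-step groups," arXiv preprint, 2021.

[11] K. A. Morgansen and R. W. Brockett, "Optimal regulation and reinforcement learning for the nonholonomic integrator," in *Proc. American Control Conf.*, 2000.

[12] K. H. Kim, V. Todorovski, and M. Krstić, "Inverse optimal feedback and gain margins for unicycle stabilization," arXiv:2509.25563, 2025.

[13] M. A. Müller and K. Worthmann, "Quadratic costs do not always work in MPC," *Automatica*, vol. 82, 2017.

[14] J.-M. Coron, L. Grüne, and K. Worthmann, "Model predictive control, cost controllability, and homogeneity," *SIAM J. Control Optim.*, vol. 58, 2020.

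[15] E. F. P. Krendelsberger et al., "Model predictive control: Systematic design tailored to nonholonomic systems," arXiv:2610.29728, 2026.

[16] V. A. Yakubovich, "Nonconvex optimization problem: The infinite-horizon linear-quadratic control problem with quadratic constraints," *Syst. Control Lett.*, vol. 19, 1992.

[17] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[18] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[19] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[20] G. Chowdhary, T. Yucelen, M. Mühlegg, and E. N. Johnson, "Concurrent learning adaptive control of linear systems with exponentially convergent bounds," *Int. J. Adapt. Control Signal Process.*, vol. 27, 2013.

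[21] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica*, vol. 36, 2000.

[22] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[23] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[24] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, vol. 10, 1941.
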